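# A Sharp Khintchine Inequality for Barriers with Negative Curvature and Approximation beyond Hyperbolic Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we measure the gap between self-concordant barriers with *negative curvature* and hyperbolic barriers. If a cone has a barrier with negative curvature and parameter $\nu$, then the inverse step to its boundary satisfies a Khintchine inequality with constant $O(\nu^{1/6})$. The exponent $1/6$ is exact, whereas for hyperbolic barriers the constant is known to be $O(\sqrt{\ln\nu})$. The extremal examples come from a new explicit barrier with negative curvature for bounded sets defined by sums of exponentials. With this barrier, every convex body can be approximated using a parameter polynomial in the dimension and in the inverse accuracy. For approximating the $n$-dimensional cross-polytope within a factor $D\in[1+e^{-\sqrt n},\sqrt n]$, the best parameter is $n^3/(D^4(D-1)^2)$ up to absolute constants. A hyperbolic barrier needs at least $\exp(n/(2D^2))$.

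## 1 Introduction

**Motivation.** Self-concordance gives precise control of the Hessian of a barrier inside the Dikin ellipsoid [8]. Long-step methods need such control up to the boundary of the cone. It is available when the Hessian decreases along every direction of the cone. This property was established by Nesterov and Todd [9] for self-scaled barriers and by Güler [3] for hyperbolic ones. Nesterov and Tunçel [10] call it *negative curvature*, and they base on it a superlinearly convergent path-following method. Dahl, Tunçel and Vandenberghe [2] use it to improve complexity bounds for primal-dual methods.

The examples in [10, Section 9.2] are generated from self-scaled and hyperbolic barriers by direct sums, intersections, linear preimages and sections. All of them live on hyperbolicity cones of degree at most the barrier parameter. Nesterov and Tunçel expect further examples, and they ask which cones admit a barrier with negative curvature. We study a different question, in which the parameter is prescribed and small changes of the cone are allowed. *Which shapes can be described by a barrier with negative curvature and parameter $\nu$? Are they essentially the shapes of hyperbolicity cones of comparable degree?*

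A convenient test is the behavior of random sums. Let $\sigma_x(h)$ be the inverse of the maximal feasible step from $x$ along $-h$, and let $|h|_x=\max\{\sigma_x(h),\sigma_x(-h)\}$. We prove that, for independent random signs, negative curvature implies

$$
\mathsf E\,\sigma_x\Big(\sum_i\pm u_i\Big)\;\le\;200\,\nu^{1/6}\Big(\sum_i|u_i|_x^2\Big)^{1/2}. \tag{1.1}
$$

The known properties of these barriers give (1.1) with a constant of order $\nu^{1/2}$; see (1.4) and (1.7) below. For hyperbolic barriers, Song and Zhang [11] obtained a constant of order $\sqrt{\ln\nu}$. Their proof uses the Helton–Vinnikov theorem, which is not available in our setting.

The exponent $1/6$ cannot be decreased. To show this, we construct barriers with negative curvature for sublevel sets of sums of exponentials. Such sets approximate every convex body in $\mathbb R^n$ to any fixed relative accuracy with $\nu=O(n^3)$. For the cross-polytope, our upper and lower bounds agree up to absolute constants, both in the dimension and in the accuracy. At fixed accuracy, hyperbolic barriers need an exponentially larger parameter. Thus, the answer to the second question is negative.

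The closest predecessor of our construction is the work of Tunçel and Nemirovski [14], who approximate structured convex sets by sets with explicit self-concordant barriers. Replacing a maximum by a sum of exponentials is classical, and so is correcting a third derivative by an auxiliary function on a larger domain [8]. The new point is that a quadratic correction gives the third derivative the exact sign required by negative curvature. In the proof of (1.1), we shift a random walk into the cone so that a potential stays bounded. This idea comes from Batson, Spielman and Srivastava [1] and from Srivastava and Vershynin [12]. Their potentials are traces of resolvents, and ours is an average of second differences of the barrier.

**Contents.** In Section 2 we reduce the construction of a barrier with negative curvature to one inequality and a growth condition. In Section 3 we verify them for sums of exponentials (Theorem 1). Section 4 applies this to an arbitrary convex body (Theorem 2) and to the cross-polytope. In Section 5 we compare second differences of a barrier at different scales. These comparisons lead, in Section 6, to a tail bound for random walks and to inequality (1.1) (Theorems 3 and 4). In Section 7 we find the exact order of the parameter for the cross-polytope (Theorem 5). Section 8 discusses hyperbolic barriers and duality.

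**Notation and generalities.** We denote by $c$ and $C$ positive absolute constants, which may change from line to line. We do not try to optimize them.

Let $K$ be a *regular* cone in a finite-dimensional space $\mathbb V$: closed, convex, pointed, and with nonempty interior. A *$\nu$-normal barrier* for $K$ is a convex function $F\in C^3(\operatorname{int}K)$ that tends to $+\infty$ at the boundary and satisfies

$$
F(\tau x)=F(x)-\nu\ln\tau\quad(\tau>0),\qquad |\nabla^3F(x)[h,h,h]|\le 2\|h\|_x^3,
$$

where $\|h\|_x=\langle\nabla^2F(x)h,h\rangle^{1/2}$. The first of these conditions, logarithmic homogeneity, implies

$$
\nabla F(\tau x)=\tau^{-1}\nabla F(x),\qquad \nabla^2F(\tau x)=\tau^{-2}\nabla^2F(x), \tag{1.2}
$$

$$
\langle\nabla F(x),x\rangle=-\nu,\qquad \nabla^2F(x)x=-\nabla F(x),\qquad \nabla^3F(x)[x]=-2\nabla^2F(x). \tag{1.3}
$$

For every normal barrier we have $\nu\ge1$, and the Dikin ellipsoid lies in the cone [8]:

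$$
\sigma_x(h)\stackrel{\rm def}{=}\min\{\rho\ge0:\ \rho x-h\in K\}\;\le\;\|h\|_x. \tag{1.4}
$$

The function $\sigma_x$ is sublinear, and $|\cdot|_x$ is a norm.

The function $F$ has *negative curvature* if

$$
\nabla^3F(x)[h]\preceq0,\qquad x\in\operatorname{int}K,\ h\in K. \tag{1.5}
$$

Integrating (1.5) and using (1.2), we obtain, for $x\in\operatorname{int}K$ and $\rho>0$,

$$
x'-\rho x\in K\quad\Longrightarrow\quad\nabla^2F(x')\preceq\rho^{-2}\nabla^2F(x). \tag{1.6}
$$

A normal barrier with negative curvature satisfies $\nabla^2F(x)K\subseteq K^*$ [10, Section 6]. Hence, if $x\pm h\in K$, then $0\le\langle\nabla^2F(x)(x+h),x-h\rangle=\nu-\|h\|_x^2$. In other words,

$$
\|h\|_x^2\le\nu\,|h|_x^2. \tag{1.7}
$$

For a convex body $P\subset\mathbb R^n$, put $K(P)=\{(t,y):\ t\ge0,\ y\in tP\}$. We identify a direction $v\in\mathbb R^n$ with $(0,v)$. Let $\nu_-(P)$ be the infimum of the parameters of normal barriers with negative curvature for $K(P)$, or $+\infty$ if there are none. This value is affine-invariant. For a body $Q=-Q$ and $D>1$, put

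$$
\nu_-(Q,D)=\inf\{\nu_-(P):\ Q\subseteq P\subseteq DQ\}.
$$

Here $P$ need not be symmetric. Finally, $e_1,\dots,e_n$ are the coordinate vectors, and $B_1^n=\{y:\|y\|_1\le1\}$ is the cross-polytope.

## 2 Checking negative curvature

In the presence of (1.5), self-concordance follows from the growth of the function near the boundary.

**Lemma 1.** *Let $F\in C^3(\operatorname{int}K)$ be $\nu$-logarithmically homogeneous and satisfy (1.5). Assume that, for every $x\in\operatorname{int}K$ and $b\in\partial K$,*

$$
F(b+s(x-b))\ge\ln\frac1s-O(1),\qquad s\to0^+. \tag{2.1}
$$

*Then $F$ is a $\nu$-normal barrier for $K$.*

**Proof:** Taking $h=x$ in (1.5) and using (1.3), we see that $F$ is convex. The closure of a convex function is computed by limits along segments. Hence (2.1) shows that $F$ tends to $+\infty$ at the boundary. Taking $h=|u|_xx\pm u$, as in [2, Proposition 3.2], we get

$$
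|\nabla^3F(x)[u,u,u]|\le2|u|_x\|u\|_x^2 .
$$

It remains to prove that $\sigma_x(u)=1$ implies $\|u\|_x\ge1$. In this case $b=x-u\in\partial K$. Put $\varphi(s)=F(b+su)$ for $s\in(0,1]$. Since $b+su-sx=(1-s)b\in K$, relation (1.6) gives $\varphi''(s)\le\|u\|_x^2/s^2$. Integrating twice, we obtain $\varphi(s)\le\|u\|_x^2\ln\frac1s+O(1)$. Now compare with (2.1). $\square$

Next, we write (1.5) on a base of the cone. Let $f\in C^3(\operatorname{int}P)$. For

$$
y\in\operatorname{int}P,\qquad y+d\in P,\qquad\alpha\in\mathbb R,\qquad v\in\mathbb R^n, \tag{2.2}
$$

define

$$
\mathcal N[f,\nu]=\alpha^2(\nu-f_d)+2\alpha(f_{dv}-f_v)+f_{vv}-\tfrac12f_{dvv},
$$

where the subscripts denote directional derivatives at $y$. This expression is linear in the pair $(f,\nu)$.

**Lemma 2.** *The function $F(t,y)=f(y/t)-\nu\ln t$ satisfies (1.5) on $K(P)$ if and only if $\mathcal N[f,\nu]\ge0$ for all data (2.2).*

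**Proof:** By homogeneity, it suffices to consider $x=(1,y)$ and $h=x+d$. Every direction has the form $u=\alpha x+v$. By (1.3),

$$
-\tfrac12\nabla^3F(x)[x,u,u]=\alpha^2\nu-2\alpha f_v+f_{vv},
$$

$$
-\tfrac12\nabla^3F(x)[d,u,u]=-\alpha^2f_d+2\alpha f_{dv}-\tfrac12f_{dvv}.
$$

The sum of the right-hand sides is $\mathcal N[f,\nu]$. $\square$

## 3 Barriers for sums of exponentials

Consider the set

$$
P=\{y\in\mathbb R^n:\ \Phi(y)\le1\},\qquad\Phi(y)=\sum_{j=1}^m c_je^{\langle a_j,y\rangle},\quad c_j>0,
$$

where $\Phi(y)<1$ for some $y$. Then $\operatorname{int}P=\{y:\Phi(y)<1\}$.

**Assumption 1.** *The set $P$ lies in the unit ball of a Euclidean norm $\|\cdot\|$, and for some $L\ge0$ we have*

$$
\nabla^4\Phi(y)[v,v,v,v]\le L^2\|v\|^2\,\nabla^2\Phi(y)[v,v],\qquad y\in P,\ v\in\mathbb R^n. \tag{3.1}
$$

Inequality (3.1) always holds with $L=\max_j\|a_j\|_*$, where $\|\cdot\|_*$ is the dual norm. This value does not depend on the number of terms or on the coefficients $c_j$.

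**Theorem 1.** *Under Assumption 1, the function*

$$
F(t,y)=-\ln\big(1-\Phi(y/t)\big)+\frac{L^2\|y\|^2}{2t^2}-\nu\ln t,\qquad\nu=16L^2+2L+3,
$$

*is a $\nu$-normal barrier with negative curvature for $K(P)$.*

**Proof:** Fix the data (2.2). Let $f=-\ln(1-\Phi)$, and denote

$$
w=1-\Phi(y),\qquad\lambda=1-\frac{\Phi_d}{w},\qquad p=\frac{\Phi_v}{w},\qquad q=\alpha-p.
$$

Then $f_d=1-\lambda$, $f_v=p$, and

$$
f_{vv}=\frac{\Phi_{vv}}w+p^2,\qquad f_{dv}=\frac{\Phi_{dv}}w+(1-\lambda)p,
$$

$$
f_{dvv}=\frac{\Phi_{dvv}+(1-\lambda)\Phi_{vv}+2p\Phi_{dv}}w+2(1-\lambda)p^2 .
$$

Substitution gives

$$
w\,\mathcal N[f,1]=\lambda wq^2+(\alpha+q)\Phi_{dv}+\frac{1+\lambda}2\Phi_{vv}-\frac12\Phi_{dvv}. \tag{3.2}
$$

Put $\xi_j=\langle a_j,d\rangle$ and $\eta_j=\langle a_j,v\rangle$. For a sequence $Z=(Z_j)$, write $[Z]=\sum_jc_je^{\langle a_j,y\rangle}Z_j$. Thus $\Phi_{dv}=[\xi\eta]$, $\Phi_{vv}=[\eta^2]$ and $\Phi_{dvv}=[\xi\eta^2]$. Let $b(\xi)=e^\xi-1-\xi$. Since $\Phi(y+d)\le1$, we have

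$$
0\le[b(\xi)]=\Phi(y+d)-\Phi(y)-\Phi_d\le\lambda w. \tag{3.3}
$$

With $\xi_\pm=\max\{\pm\xi,0\}$, every real $\xi$ satisfies

$$
\xi^2\le(2+\xi_-)\,b(\xi). \tag{3.4}
$$

For $\xi\ge0$ this is clear. For $\xi=-s<0$, the difference of the two sides is $(2+s)e^{-s}-2+s$. It vanishes at $s=0$, and its derivative $1-(1+s)e^{-s}$ is nonnegative.

By (3.4), the quadratic form $b(\xi)q^2+\xi q\eta+\frac12(1+\xi_-)\eta^2$ in $(q,\eta)$ is nonnegative. Since $1-\xi=1+\xi_--\xi_+$, relations (3.2) and (3.3) yield

$$
w\,\mathcal N[f,1]\ge\frac\lambda2[\eta^2]+\alpha[\xi\eta]-\frac12[\xi_+\eta^2]. \tag{3.5}
$$

We estimate the last two terms by the Cauchy–Schwarz inequality. By (3.3) and (3.4), $[\xi_+^2]\le2\lambda w$. Hence, by (3.1),

$$
[\xi_+\eta^2]\le[\xi_+^2]^{1/2}[\eta^4]^{1/2}\le\sqrt{2\lambda w}\;L\|v\|\,[\eta^2]^{1/2}.
$$

Since $\|d\|\le2$, inequality (3.1) also gives $[|\xi|^3]\le[\xi^2]^{1/2}[\xi^4]^{1/2}\le2L[\xi^2]$. Therefore,

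$$
[\xi^2]^2\le\Big[\frac{\xi^2}{2+|\xi|}\Big]\cdot\big[\xi^2(2+|\xi|)\big]\le\lambda w\,(2+2L)\,[\xi^2],
$$

and so $|[\xi\eta]|\le\sqrt{(2+2L)\lambda w}\,[\eta^2]^{1/2}$. Denoting $R=(\lambda[\eta^2]/w)^{1/2}$, we obtain from (3.5)

$$
\mathcal N[f,1]\ge\frac{R^2}2-\sqrt{2+2L}\,|\alpha|R-\frac{L\|v\|}{\sqrt2}R\ge-(2+2L)\alpha^2-\frac{L^2}2\|v\|^2. \tag{3.6}
$$

This lower bound does not depend on the distance from $y$ to the boundary. Hence a smooth term can compensate for it.

Let $f_0(y)=\frac12\|y\|^2$ and $z=y+d$. Since $\|y\|,\|z\|\le1$, we have

$$
\langle y,d\rangle+2\|d-y\|^2=2\|z\|^2-7\langle y,z\rangle+7\|y\|^2\le16,
$$

where the scalar product is that of $\|\cdot\|$. Therefore,

$$
\mathcal N[f_0,16]=\alpha^2(16-\langle y,d\rangle)+2\alpha\langle d-y,v\rangle+\|v\|^2\ge\tfrac12\|v\|^2 .
$$

Together with (3.6), this gives

$$
\mathcal N[f+L^2f_0,\nu]=\mathcal N[f,1]+L^2\mathcal N[f_0,16]+(2+2L)\alpha^2\ge0.
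$$

By Lemma 2, $F$ satisfies (1.5).

It remains to check (2.1). At the origin it follows from $\nu\ge1$. At any other boundary point we have $t>0$, and the smooth function $1-\Phi(y/t)$ vanishes there. Thus it is $O(s)$ along the segment, while the other two terms of $F$ stay bounded. Now apply Lemma 1. $\square$

**Remark 1.** In the estimates above, we used only that $y$ and $y+d$ are feasible and lie in the unit ball. Hence they apply to each constraint of a strictly feasible geometric program

$$
\Phi_i(y)\le1,\quad i=1,\dots,k,\qquad\|y\|\le1.
$$

Let $L_i$ be the largest dual norm of an exponent in $\Phi_i$. Adding the corresponding functions of Theorem 1 to $-\ln(t^2-\|y\|^2)$, we get a normal barrier with negative curvature and parameter $2+\sum_i(16L_i^2+2L_i+3)$. The method of [10] therefore applies to such problems in their original variables. Its local superlinear rate still requires the two assumptions made in [10].

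## 4 Approximating convex bodies

We measure the error of an approximation by the difference body $Q-Q$. If $Q\subseteq P\subseteq Q+\epsilon(Q-Q)$, then the maxima of a linear function over $P$ and over $Q$ differ by at most $\epsilon$ times its variation on $Q$.

**Theorem 2.** *For every convex body $Q\subset\mathbb R^n$ and every $\epsilon\in(0,1]$, there is a convex body $P$ such that*

$$
Q\subseteq P\subseteq Q+\epsilon(Q-Q),\qquad\nu_-(P)\le C\,\frac{n^3}{\epsilon^2}\ln^2\frac2\epsilon .
$$

**Proof:** We may assume that $0\in Q$. Let $W=Q-Q\supseteq Q$, and measure distances by the norms with unit balls $W$ and $W^\circ$. By the usual comparison of volumes, $W^\circ$ contains an $\frac\epsilon4$-net $s_1,\dots,s_m$ with $2\le m\le(1+8/\epsilon)^n$. Define

$$
\ell(s,y)=\min_{z\in Q}\langle s,y-z\rangle,\qquad\Phi(y)=\frac1m\sum_{j=1}^me^{\beta\ell(s_j,y)},\qquad\beta=\frac2\epsilon\ln m .
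$$

The function $\ell(s,\cdot)$ is affine with gradient $s$. We have $\Phi\le1$ on $Q$ and $\Phi<1$ on $\operatorname{int}Q$. Let $P=\{y:\Phi(y)\le1\}$.

Suppose that $y$ is at distance exactly $\epsilon$ from $Q$. By separation, $\ell(s,y)=\epsilon$ for some $s\in W^\circ$. Since $y-Q\subseteq2W$, the function $\ell(\cdot,y)$ is $2$-Lipschitz. Hence $\ell(s_j,y)\ge\epsilon/2$ for some $j$, and $\Phi(y)>1$. As $P$ is convex and contains $Q$, we conclude that $P\subseteq Q+\epsilon W\subseteq2W$.

By John's theorem, there is a Euclidean unit ball $B$ with $n^{-1/2}B\subseteq2W\subseteq B$. In the corresponding dual norm, $\|s_j\|_*\le2\sqrt n$. Thus Assumption 1 holds with

$$
L=2\sqrt n\,\beta\le\frac{4n^{3/2}}\epsilon\ln\Big(1+\frac8\epsilon\Big),
$$

and we can apply Theorem 1. $\square$

In general, this sum has exponentially many terms. For the cross-polytope, a suitable sum factors into a product and can be evaluated in $O(n)$ operations.

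**Lemma 3.** *Let $1<D\le\sqrt n$ and $\beta=\frac{2n}{D^2-1}$. The body*

$$
P=\Big\{y\in\mathbb R^n:\ \prod_{j=1}^n\cosh(\beta y_j)\le e^\beta\Big\}
$$

*satisfies $B_1^n\subseteq P\subseteq DB_1^n$ and $\nu_-(P)\le C\dfrac{n^3}{D^4(D-1)^2}$.*

**Proof:** Note that $\beta\ge2$ and that $P$ is defined by

$$
\Phi(y)=e^{-\beta}2^{-n}\sum_{s\in\{-1,1\}^n}e^{\beta\langle s,y\rangle}.
$$

Let $\omega(u)=\sqrt{1+u^2}-1$. Comparing derivatives, we get $\omega(u)\le\ln\cosh u\le|u|$. The second inequality gives $B_1^n\subseteq P$. By the first one, $\sum_j\omega(\beta y_j)\le\beta$ on $P$. Jensen's inequality then gives $\omega(\beta\|y\|_1/n)\le\beta/n$. Using $u^2=\omega(u)^2+2\omega(u)$, we obtain

$$
\|y\|_1^2\le1+\frac{2n}\beta=D^2,\qquad\|y\|_2^2\le1+\frac2\beta\le2,\qquad y\in P.
$$

Thus Assumption 1 holds with $\|\cdot\|=\|\cdot\|_2/\sqrt2$ and $L^2=2\beta^2n$.

For large $D$ we need a smaller $L$. Fix $y\in P$, and choose $s$ with probability proportional to $e^{\beta\langle s,y\rangle}$. Its coordinates are independent and have means $\tanh(\beta y_j)$. Write $\langle s,v\rangle=M+Z$, where $M$ is the mean. Since $\tanh^2u\le-\ln(1-\tanh^2u)=2\ln\cosh u$, we have $M^2\le2\beta\|v\|_2^2$.

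Further, $Z$ is a sum of independent centered variables $Z_j$ with $|Z_j|\le2|v_j|$ and $\mathsf EZ_j^2\le v_j^2$. Hence

$$
\mathsf EZ^4\le3(\mathsf EZ^2)^2+\sum_j\mathsf EZ_j^4\le7\|v\|_2^2\,\mathsf EZ^2,
$$

$$
\mathsf E\langle s,v\rangle^4\le8(M^4+\mathsf EZ^4)\le28\beta\|v\|_2^2\,\mathsf E\langle s,v\rangle^2 .
$$

So (3.1) also holds with $L^2=56\beta^3$. By Theorem 1, $\nu_-(P)\le C\beta^2\min\{\beta,n\}$. It remains to note that $\beta\le\frac{2n}{D(D-1)}$ and $\min\{\beta,n\}\le\frac{3n}{D^2}$. $\square$

## 5 Averaging the Hessian

We now turn to the restrictions imposed by negative curvature. In this section and the next one, $F$ is an arbitrary $\nu$-normal barrier with negative curvature for a regular cone $K$. Fix $\bar x\in\operatorname{int}K$ and a symmetric random vector $\zeta\in\mathbb V$ with finitely many values, such that

$$
|\zeta|_{\bar x}\le1,\qquad\text{that is,}\qquad\bar x\pm\zeta\in K. \tag{5.1}
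$$

Define the *depth* of a point $x\in K$ by $\delta(x)=\max\{t:\ x-t\bar x\in K\}$.

We want to follow the Hessian along a random walk with steps $\zeta$. Its expected increment involves a fourth derivative, which need not exist. We therefore work with second differences. For $r>0$, put

$$
\Delta_r\phi(x)=\frac1{r^2}\,\mathsf E\big[\phi(x+r\zeta)+\phi(x-r\zeta)-2\phi(x)\big].
$$

By symmetry, $\mathsf E\phi(x\pm r\zeta)=\phi(x)+\frac{r^2}2\Delta_r\phi(x)$. For $\delta(x)>r$, define

$$
V_r(x)=\Delta_rF(x)=\int_{-1}^1(1-|s|)\,\mathsf E\|\zeta\|^2_{x+sr\zeta}\,ds\;\ge\;0. \tag{5.2}
$$

The integral also defines $V_0(x)=\mathsf E\|\zeta\|_x^2$.

**Lemma 4.** *Let $r,r'\ge0$ and $\delta(x)>r$. Then*

$$
x'-x-|r-r'|\bar x\in K\quad\Longrightarrow\quad V_{r'}(x')\le V_r(x). \tag{5.3}
$$

*Moreover, if $r,z>0$ and $\delta(x)>r+z$, then*

$$
\Delta_zV_r(x)\le\frac2{r^2}\big[V_z(x-r\bar x)-V_z(x)\big]. \tag{5.4}
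$$

**Proof:** Under the hypothesis of (5.3), we have $\delta(x')>r'$. By (5.1), $(x'+sr'\zeta)-(x+sr\zeta)\in K$ for $|s|\le1$. So we can apply (1.6) with $\rho=1$ under the integral in (5.2).

The operators $\Delta_z$ and $\Delta_r$ commute, since they are linear combinations of translations. Hence $\Delta_zV_r=\Delta_rV_z$. By (5.1) and (5.3), $V_z(x\pm r\zeta)\le V_z(x-r\bar x)$. This gives (5.4). $\square$

## 6 Bounding the growth of a random walk

Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$, and let $h_k=\zeta_1+\dots+\zeta_k$, $h_0=0$. Denote

$$
g=\sigma_{\bar x},\qquad\theta=\max\{1,\ \mathsf E\|\zeta\|_{\bar x}^2\}.
$$

Then $g(h_{k+1})\le g(h_k)+1$, and $\theta\le\nu$ by (1.7). Our goal is to bound the probability that $g(h_N)\ge2T$. Put

$$
\kappa=\frac T{2N},\qquad r=\frac{150}\kappa .
$$

In the next three lemmas we assume that

$$
14r\le T\le N/2. \tag{6.1}
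$$

In particular, $\kappa<1<r$.

We keep the walk inside the cone by shifting it along $\bar x$:

$$
t_0=T,\qquad t_{k+1}=\max\{t_k+\kappa,\ g(h_{k+1})+7r\},\qquad x_k=t_k\bar x-h_k .
$$

Thus $\delta(x_k)\ge t_k-g(h_k)\ge7r$. We stop at the first index $\tau$ for which $t_\tau\ge2T$ or $\tau=N$. For $t\ge T$, define

$$
h(t)=h_{k+1}\quad\text{if }t_k\le t<t_{k+1},\ k<\tau;\qquad h(t)=h_\tau\quad\text{if }t\ge t_\tau .
$$

Note that $t-g(h(t))\ge7r-1\ge6r$. We estimate from both sides the quantity

$$
I(a)=\mathsf E\int_T^\infty\|h(t)\|^2_{(t+a)\bar x-h(t)}\,dt,\qquad a\in[-r,4r].
$$

**Lemma 5.** $\displaystyle I(0)\ge\frac{T^3}{392\,r^2}\;\mathsf P\{g(h_N)\ge2T\}$.

**Proof:** If $g(h_N)\ge2T$, then $t_\tau\ge2T$. The intervals $[t_k,t_{k+1})$ with $k<\tau$ and $t_{k+1}=t_k+\kappa$ have total length at most $\kappa N=T/2$. Hence the remaining intervals have total length at least $T/2$.

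On each of them $t_{k+1}=g(h_{k+1})+7r$. So $h=h(t)$ satisfies $t-g(h)\le7r$ and $g(h)\ge T-7r\ge T/2$. For $x=t\bar x-h$, the inclusion $\rho x-h\in K$ means that $\rho t\ge(1+\rho)g(h)$. Therefore, by (1.4),

$$
\|h\|_x\ge\sigma_x(h)=\frac{g(h)}{t-g(h)}\ge\frac T{14r}.
$$

It remains to square and integrate. $\square$

Consider now the function $S(x)=-\langle\nabla V_1(x),\bar x\rangle$, which is nonnegative by (5.3). Put

$$
\bar S(a)=\mathsf E\sum_{k<\tau}S(x_k+a\bar x),\qquad a\in[-r,4r].
$$

Negative curvature does not compare the values of $S$ at nearby points. The key fact is that it does compare the sums $\bar S(a)$.

**Lemma 6.** *For all $a,a'\in[-r,4r]$, we have*

$$
I(a)=\frac12\,\mathsf E\sum_{k<\tau}(t_k+a)^2S(x_k+a\bar x), \tag{6.2}
$$

$$
\bar S(a)\le25\,\bar S(a'). \tag{6.3}
$$

**Proof:** For $t>g(h)$, define

$$
X(t,h)=-\langle\nabla F(\bar x-h/t),h\rangle=-t^2\langle\nabla F(t\bar x-h),\bar x\rangle-\nu t .
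$$

The two expressions coincide by (1.2) and (1.3). The first one shows that

$$
X(t,0)=0,\qquad\frac{\partial X}{\partial t}(t,h)=-\|h\|^2_{t\bar x-h},\qquad\lim_{t\to\infty}X(t,h)=-\langle\nabla F(\bar x),h\rangle .
$$

The second one shows that, for $t>g(h)+1$,

$$
\mathsf EX(t,h+\zeta)-X(t,h)=\tfrac12t^2S(t\bar x-h).
$$

Changing the two arguments of $X$ alternately, we obtain

$$
-\langle\nabla F(\bar x),h_\tau\rangle=\sum_{k<\tau}\big[X(t_k+a,h_{k+1})-X(t_k+a,h_k)\big]-\int_T^\infty\|h(t)\|^2_{(t+a)\bar x-h(t)}\,dt .
$$

The event $\{k<\tau\}$ and the pair $(t_k,h_k)$ are determined by $\zeta_1,\dots,\zeta_k$. In particular, $\mathsf Eh_\tau=0$. Taking expectations gives (6.2).

Now fix $t\ge T$ and $h=h(t)$. Put $x=(t+a)\bar x-h$ and $\omega=t+a-g(h)$, and define $x'$ and $\omega'$ in the same way from $a'$. Since $\omega\ge5r$, we have $\omega'\le2\omega$. Hence

$$
x-\tfrac12x'=\tfrac12\big(g(h)\bar x-h\big)+\big(\omega-\tfrac12\omega'\big)\bar x\in K.
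$$

By (1.6), $I(a)\le4I(a')$. For $k<\tau$ we have $T\le t_k<2T$. So, by (6.1), both $t_k+a$ and $t_k+a'$ belong to $[\frac{13}{14}T,\frac{16}7T]$. Since $4(32/13)^2<25$, inequality (6.3) follows from (6.2). $\square$

**Lemma 7.** $I(0)\le7r\theta$.

**Proof:** Consider the potential

$$
\Psi(x)=\int_0^{3r}V_r(x+a\bar x)\,da\ge0.
$$

By (5.3), it does not increase along directions in $K$. Let $x=x_k$. Since $x_{k+1}-(x+\kappa\bar x-\zeta_{k+1})\in K$, we have

$$
\mathsf E[\Psi(x_{k+1})\mid\zeta_1,\dots,\zeta_k]\le\Psi(x+\kappa\bar x)+\tfrac12\Delta_1\Psi(x+\kappa\bar x).
$$

The shift decreases the potential. Indeed, by (5.3) and $\kappa<1<r$,

$$
\begin{aligned}
\Psi(x)-\Psi(x+\kappa\bar x)&=\int_0^\kappa\big[V_r(x+a\bar x)-V_r(x+(3r+a)\bar x)\big]\,da\\
&\ge\kappa\big[V_1(x+r\bar x)-V_1(x+2r\bar x)\big]=\kappa\int_r^{2r}S(x+a\bar x)\,da .
\end{aligned}
$$

The effect of the random step is bounded by (5.4) and (5.3):

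$$
\begin{aligned}
\tfrac12\Delta_1\Psi(x+\kappa\bar x)&\le\frac1{r^2}\int_\kappa^{3r+\kappa}\big[V_1(x+(a-r)\bar x)-V_1(x+a\bar x)\big]\,da\\
&=\frac1{r^2}\Big(\int_{\kappa-r}^{\kappa}-\int_{2r+\kappa}^{3r+\kappa}\Big)V_1(x+a\bar x)\,da\\
&\le\frac1r\big[V_1(x-r\bar x)-V_1(x+4r\bar x)\big]=\frac1r\int_{-r}^{4r}S(x+a\bar x)\,da .
\end{aligned}
$$

Let $S_*$ be the minimum of $\bar S$ on $[-r,4r]$. We sum over $k<\tau$, take expectations, and use (6.3) and $\kappa r=150$:

$$
0\le\mathsf E\Psi(x_\tau)\le\Psi(T\bar x)-\kappa\int_r^{2r}\bar S(a)\,da+\frac1r\int_{-r}^{4r}\bar S(a)\,da\le\Psi(T\bar x)-150S_*+125S_* .
$$

Therefore, by (6.3), (5.3) and (1.2),

$$
\bar S(0)\le25S_*\le\Psi(T\bar x)\le3r\,V_0((T-r)\bar x)\le\frac{3r\theta}{(T-r)^2}.
$$

Finally, (6.2) gives $I(0)\le2T^2\bar S(0)\le6(14/13)^2r\theta\le7r\theta$. $\square$

The tail bound follows by comparing Lemmas 5 and 7.

**Theorem 3.** *For every $N\ge1$ and $u>0$,*

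$$
\mathsf P\{\sigma_{\bar x}(h_N)\ge u\}\le\theta\left(\frac{130\sqrt N}u\right)^6 . \tag{6.4}
$$

*Consequently, $\mathsf E\,\sigma_{\bar x}(h_N)\le156\,\theta^{1/6}\sqrt N$.*

**Proof:** Put $T=u/2$. Then $14r/T=16800\,N/u^2\le130^2N/u^2$. If $T>N/2$, the probability is zero. If $T<14r$, the right-hand side of (6.4) exceeds one. Otherwise (6.1) holds, and Lemmas 5 and 7 bound the probability by $7\cdot392\,\theta(r/T)^3=\theta(14r/T)^3$. The last assertion follows from $\int_0^\infty\min\{1,(A/u)^6\}\,du=\frac65A$. $\square$

**Theorem 4.** *Let $F$ be a $\nu$-normal barrier with negative curvature for $K$, and let $x\in\operatorname{int}K$. Let $u_1,\dots,u_m\in\mathbb V$, and let $\rho_i\ge|u_i|_x$ be positive numbers. Then, for independent uniform signs,*

$$
\mathsf E\,\sigma_x\Big(\sum_i\pm u_i\Big)\le200\,\theta^{1/6}\Big(\sum_i\rho_i^2\Big)^{1/2},\qquad\theta=\max\Big\{1,\frac{\sum_i\|u_i\|_x^2}{\sum_i\rho_i^2}\Big\}\le\nu .
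$$

*In particular, inequality (1.1) holds.*

**Proof:** We may assume that $\sum_i\rho_i^2=1$. Take $\bar x=x$, and let $\zeta$ be equal to each of the vectors $\pm u_i/\rho_i$ with probability $\rho_i^2/2$. Then (5.1) holds, and the two definitions of $\theta$ agree.

By the central limit theorem, $h_N/\sqrt N$ converges in distribution to $\sum_i\gamma_iu_i$, where the $\gamma_i$ are independent standard Gaussian variables. By Theorem 3 and Fatou's lemma, $\mathsf E\,\sigma_x(\sum_i\gamma_iu_i)\le156\,\theta^{1/6}$. Conditioning on the signs of the $\gamma_i$ and applying Jensen's inequality, we get

$$
\sqrt{2/\pi}\;\mathsf E\,\sigma_x\Big(\sum_i\pm u_i\Big)\le\mathsf E\,\sigma_x\Big(\sum_i\gamma_iu_i\Big).
$$

It remains to note that $156\sqrt{\pi/2}<200$. $\square$

## 7 The best parameter for the cross-polytope

Let $B_1^n\subseteq P\subseteq DB_1^n$, and let $F$ be a $\nu$-normal barrier with negative curvature for $K(P)$. Put $\bar x=(1,0)$. Then $|e_j|_{\bar x}\le1$, while $\sigma_{\bar x}(\sum_j\pm e_j)\ge n/D$ for all signs. By Theorem 4,

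$$
\nu\ge\frac{n^3}{(200D)^6}. \tag{7.1}
$$

This bound does not grow as $D\to1$. To improve it, we apply Theorem 4 near a face of the cross-polytope. For that, we need a point of small depth at which the Hessian is still moderate along many coordinate directions.

**Lemma 8.** *Let $n\ge324$ and $e^{-\sqrt n}\le\epsilon<1$. There exist a point $\hat x=(6,\hat y)$ and a set of indices $J$ with $|J|\ge n/2$, such that $\hat y$ vanishes on $J$ and*

$$
\|\hat y\|_1=6(1-\epsilon),\qquad\sum_{j\in J}\|e_j\|^2_{\hat x}\le Cn\nu .
$$

**Proof:** For a nonempty set of indices $J$, let $\zeta$ be uniform on $\{\pm e_j:j\in J\}$, and put $V_r^J=|J|\,V_r$. This is a sum of nonnegative terms indexed by $J$, so it does not increase when an index is removed.

Let $\delta(x)\ge5r$ and $0<z\le r$. Then $(x-2r\bar x)-\frac12(x+r\bar x)\in K$. By (5.3) and (1.6),

$$
V_z^J(x-r\bar x)\le V_0^J(x-2r\bar x)\le4V_0^J(x+r\bar x)\le4V_r^J(x).
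$$

Hence (5.4) gives $\mathsf EV_r^J(x+z\zeta)\le(1+4z^2/r^2)V_r^J(x)$. So there are an index $j\in J$ and a sign such that

$$
V_r^J(x\pm ze_j)\le\Big(1+\frac{4z^2}{r^2}\Big)V_r^J(x). \tag{7.2}
$$

Put $m=\lfloor n/2\rfloor$, $r_k=\epsilon^{k/m}$ and $z_k=6(r_k-r_{k+1})$. Then

$$
\frac{z_k}{r_k}\le\frac6m\ln\frac1\epsilon\le\frac{18}{\sqrt n}\le1.
$$

Start from $x_0=5\bar x$ and $J_0=\{1,\dots,n\}$. For $k<m$, choose $j\in J_k$ and the sign by (7.2), applied to $x_k$, $r_k$ and $z_k$. Then set

$$
x_{k+1}=x_k\pm z_ke_j+(r_k-r_{k+1})\bar x,\qquad J_{k+1}=J_k\setminus\{j\}.
$$

By induction, $x_k=(6-r_k,y_k)$, where $y_k$ vanishes on $J_k$ and $\|y_k\|_1=6(1-r_k)$. Since $B_1^n\subseteq P$, we have $\delta(x_k)\ge5r_k$, so the process is well defined. By (5.3) and (7.2),

$$
V^{J_{k+1}}_{r_{k+1}}(x_{k+1})\le\Big(1+\frac{1296}n\Big)V^{J_k}_{r_k}(x_k).
$$

Take $\hat x=x_m+\epsilon\bar x$ and $J=J_m$. Using (5.3) at both ends of the process, and then (1.7), we get

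$$
V_0^J(\hat x)\le V^{J_m}_{r_m}(x_m)\le C\,V_1^{J_0}(5\bar x)\le C\,V_0^{J_0}(4\bar x)\le Cn\nu .\qquad\square
$$

**Theorem 5.** *For all $n\ge2$ and $1+e^{-\sqrt n}\le D\le\sqrt n$, we have*

$$
c\,\frac{n^3}{D^4(D-1)^2}\;\le\;\nu_-(B_1^n,D)\;\le\;C\,\frac{n^3}{D^4(D-1)^2}.
$$

**Proof:** The upper bound is Lemma 3. For $D\ge2$, the lower bound follows from (7.1). Let $D=1+\epsilon<2$. If $n<324$, then $n^3/\epsilon^2$ is bounded by an absolute constant, and it suffices to use $\nu\ge1$.

Otherwise, take $\hat x$ and $J$ from Lemma 8, and put $u_j=6\epsilon e_j$ for $j\in J$. Since $\hat x\pm u_j\in K(B_1^n)$, we have $|u_j|_{\hat x}\le1$. Let $J'\subseteq J$. If $\rho\hat x-\sum_{j\in J'}\pm u_j\in K(P)$, then the inclusion $P\subseteq(1+\epsilon)B_1^n$ gives

$$
6\rho(1-\epsilon)+6\epsilon|J'|\le6\rho(1+\epsilon).
$$

Thus $\sigma_{\hat x}(\sum_{j\in J'}\pm u_j)\ge|J'|/2$ for all signs. In particular, $\|u_j\|_{\hat x}\ge\frac12$ by (1.4). Theorem 4, applied at $\hat x$ with all $\rho_j=1$, now gives

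$$
\frac{|J|^3}{400^6}\le\theta\le\frac4{|J|}\sum_{j\in J}\|u_j\|^2_{\hat x}\le C\epsilon^2\nu .
$$

Since $|J|\ge n/2$, we conclude that $\nu\ge cn^3/\epsilon^2$. $\square$

**Corollary 1.** *The exponent $1/6$ in (1.1) and the order $L^2$ in Theorem 1 cannot be decreased. For $n\ge9$ and $e^{-\sqrt n}\le\epsilon\le1$, the bound of Theorem 2 is optimal in the worst case up to the factor $C\ln^2(2/\epsilon)$.*

**Proof:** Take the body of Lemma 3 with $D=2$ and $n\ge4$. It satisfies Assumption 1 with $L^2\le Cn^3$, so it has a barrier with $\nu\le Cn^3$. For $x=\bar x$ and $u_j=e_j$, the left-hand side of (1.1) is at least $n/2$, while $\sum_j|u_j|_x^2\le n$. Hence the constant in (1.1) must be at least $\sqrt n/2\ge c\nu^{1/6}$.

By (7.1), every barrier with negative curvature for this body has parameter at least $cL^2$. For the last statement, apply Theorem 5 with $D=1+2\epsilon$. $\square$

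## 8 Discussion

### 8.1 Comparison with hyperbolic barriers

The next statement is a form of the concentration bound of Song and Zhang [11]. We include a short proof along their lines.

**Lemma 9.** *Let $B_1^n\subseteq P\subseteq DB_1^n$. If $K(P)$ is the closed hyperbolicity cone of a polynomial $p$ of degree $k$, then $k\ge\exp(n/(2D^2))$.*

**Proof:** Let $\bar x=(1,0)$ and $p(\bar x)=1$. Denote by $\lambda_i(h)$ the roots of $t\mapsto p(t\bar x-h)$, and put $Z(h)=\sum_ie^{\lambda_i(h)/D}$. By the Helton–Vinnikov theorem [5, 7], for every $h$ and $j$ there are real symmetric $k\times k$ matrices $H$ and $U$ such that

$$
p(t\bar x-ah-be_j)=\det(tI-aH-bU).
$$

Since $|e_j|_{\bar x}\le1$, the eigenvalues of $U$ lie in $[-1,1]$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ gives

$$
\tfrac12\big[Z(h+e_j)+Z(h-e_j)\big]\le\operatorname{tr}\big(e^{H/D}\cosh(U/D)\big)\le e^{1/(2D^2)}Z(h).
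$$

The largest root for $\sum_j\pm e_j$ is at least $n/D$. Therefore $e^{n/D}\le\mathsf EZ(\sum_j\pm e_j)\le k\,e^{n/(2D^2)}$. $\square$

Up to an additive constant, a self-scaled barrier is a sum of negative logarithms of Jordan determinants with weights at least one [4]. So its cone is a hyperbolicity cone of degree at most $\nu$. The four operations of [10, Section 9.2] preserve this property. Hence every barrier built in that way needs $\nu\ge e^{n/8}$ to approximate $B_1^n$ within a factor of two, whereas the best barrier with negative curvature has $\nu$ of order $n^3$.

These lower bounds, like those of Section 7, concern descriptions in the original variables. With auxiliary variables, the cross-polytope can be described by $2n+1$ linear inequalities.

### 8.2 Primal and dual cones

The optimal parameters of general normal barriers for $K$ and $K^*$ coincide. With negative curvature they can be very different, even if we allow approximation. The logarithmic barrier for the cube has parameter $2n$, while every factor-two approximation of its polar needs a parameter of order $n^3$.

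Nesterov and Tunçel [10, Section 6] prove that a cone is symmetric if some barrier and its conjugate both have negative curvature. For cones over symmetric bodies, Theorem 4 gives a quantitative restriction for two unrelated barriers. Let $d(Q)$ be the Banach–Mazur distance from $Q=-Q$ to the Euclidean ball, and note that $K(Q)^*=K(Q^\circ)$.

**Corollary 2.** $d(Q)\le C\,\big(\nu_-(Q)\,\nu_-(Q^\circ)\big)^{1/6}$.

**Proof:** Let $T_2(Q)$ be the least $T$ such that $\mathsf E\|\sum_i\pm y_i\|_Q^2\le T^2\sum_i\|y_i\|_Q^2$ for all finite families $(y_i)$. At $\bar x=(1,0)$ we have $\sigma_{\bar x}(y)=|y|_{\bar x}=\|y\|_Q$. By Kahane's inequality, the $L_1$ and $L_2$ norms of $\|\sum_i\pm y_i\|_Q$ agree up to an absolute constant. So (1.1) gives $T_2(Q)\le C\nu_-(Q)^{1/6}$, and the same holds for $Q^\circ$. It remains to apply Kwapień's theorem [6, 13] in the form $d(Q)\le C\,T_2(Q)\,T_2(Q^\circ)$. $\square$

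Thus, if both parameters are at most $\nu$, then $d(Q)\le C\nu^{1/3}$. A barrier on one side gives only $d(Q)\le\nu^{1/2}$, by (1.4) and (1.7), and the cube attains this order.

For every fixed $D>1$, Theorems 2 and 5 show that the cross-polytope is a worst symmetric body, up to a factor depending only on $D$. We do not know whether this holds uniformly in $D$. *Is it true that $\nu_-(Q,D)\le Cn^3/(D^4(D-1)^2)$ for every symmetric convex body $Q\subset\mathbb R^n$ and all $1<D\le\sqrt n$?*
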